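\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Augmented Kaczmarz Method For Infeasible Linear Inequalities:\\
A Queue Selects the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \textit{Randomized Augmented Kaczmarz} (RAK) method for $Ax\le b$ keeps one scalar multiplier and passes it from each sampled row to the next. We ask what it computes when the system is infeasible. With small steps, the usual Kaczmarz methods solve a least-squares problem. We show that RAK instead converges to the unique zero of a monotone operator defined by the stationary waiting time of a queue. We give necessary and sufficient conditions for this, and prove that the last iterate converges linearly up to a mean-square error $O(\rho)$, where $\rho$ is the penalty. The limit yields a zero-sum repair of $b$ within a sharp factor $2$ of the smallest one. Nevertheless, no objective function of the residual characterizes it.
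\end{abstract}

\begin{keyword}
Randomized Kaczmarz \sep Infeasible Systems \sep Augmented Lagrangian \sep Lindley Recursion \sep Monotone Operators
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper concerns the \textit{Linear Feasibility} (LF) problem when it has no solution, together with its usual least-squares substitute:
\begin{align}
&\textbf{LF:}\quad Ax\le b,\qquad A\in\R^{m\times n},\ b\in\R^m, \label{lf}\\
&\textbf{LSQ:}\quad \min_x\ \|(Ax-b)^+\|^2. \label{lsq}
\end{align}
The \textit{Randomized Kaczmarz} (RK) method converges linearly on consistent equations \cite{SV} and inequalities \cite{LL}. On inconsistent equations it stalls at a positive error, called the horizon \cite{Needell}, and shrinking the Kaczmarz steps leads to a least-squares solution \cite{CEG}. Morshed \cite{M1} introduced the \textit{Randomized Penalty Kaczmarz} (RPK) and RAK methods and proved linear convergence on feasible problems. The sequel \cite{M2} treats sketching for equations. We know of no analysis of RAK on infeasible inequalities.

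\paragraph{Kaczmarz Methods for Infeasible LF}
As in the analysis of \cite{M1}, the rows satisfy $\|a_i\|=1$, and the indices $i_k$ are independent and uniform. We take $\operatorname{rank}A=n$, since the component of the iterate in $\ker A$ never changes. Write $r(x)=Ax-b$, and let $\bar r$ denote the mean of the entries of $r\in\R^m$. The RPK step is
\[
x_{k+1}=x_k-\frac{\rho}{1+\rho}\,r_{i_k}(x_k)^+a_{i_k}.
\]
This is a stochastic gradient step for \eqref{lsq}, so the role of a small $\rho$ is clear. RAK differs in that it remembers a multiplier which is shared by all rows. \emph{Does RAK also settle at a point as $\rho\to0$, and if so, at which one?}

The general theory does not decide this. In the variables $(x,z/\sqrt\rho)$, where $z$ is the multiplier, RAK is a stochastic proximal point method for the single constraint $\bar r(x)\le0$. The results of \cite{Bianchi,BHS} place the averaged iterates of such methods near the solution set, which here is a whole half-space. The virtual-queue analysis of \cite{YNW} likewise controls the mean constraint. We identify the one point of this half-space that RAK selects, and we obtain a rate for the last iterate.

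Several ideas below are borrowed. Reading a multiplier as a queue is standard \cite{YNW}, and so is the Poisson equation for Markov noise \cite{BMP}. Our queue is unstable on half of the space and the iterates are not confined to the other half, so we solve that equation at the limit point only. Selection of a solution by noise is studied for stochastic gradient descent in \cite{LWA}. Theorem~\ref{th:novar} is in the spirit of \cite{BCC}, which concerns cycles of periodic projections. Its proof builds a cycle of the kind used in revealed preference theory \cite{Gale}.

\section{Queueing Approach}

We first recall the method, and then define the candidate for its limit.

\paragraph{Augmented Kaczmarz Method}
Algorithm~\ref{alg} is the LF case of \cite[Algorithm 2]{M1}, with a general sequence of penalties.

\begin{algorithm}[H]
\caption{$x_K=\textbf{RAK}(A,b,(\rho_k),K)$}
\label{alg}
\begin{algorithmic}
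\STATE Fix $x_0\in\R^n$ and $z_0\ge0$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $i_k$ uniformly and set
\[
z_{k+1}=\frac{\big(z_k+\rho_k\,r_{i_k}(x_k)\big)^+}{1+\rho_k},
\qquad x_{k+1}=x_k-z_{k+1}a_{i_k}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $r_{i_k}(x_{k+1})=r_{i_k}(x_k)-z_{k+1}$, the multiplier satisfies
\begin{equation}\label{implicit}
z_{k+1}/\rho_k=\big(z_k/\rho_k+r_{i_k}(x_{k+1})\big)^+ .
\end{equation}
This is Lindley's recursion for the waiting time in a single-server queue \cite{Lindley}. When $z_k/\rho_k$ is of order one, $x_k$ moves by only $O(\rho_k)$ per step. This suggests freezing $x$ in \eqref{implicit}.

\subsection{Queue Equilibrium}

Extend the independent indices $i_k$ to all $k\in\mathbb Z$. For $r\in\R^m$, put
\[
W_k(r)=\sup_{j\ge0}\ \sum_{l=1}^{j}r_{i_{k-l}}\in[0,\infty].
\]
This sequence is stationary, $W_k$ is independent of $i_k$, and $W_{k+1}=(W_k+r_{i_k})^+$. Define
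\[
w(r)=\E W_0(r),\qquad y_i(r)=\E\big(W_0(r)+r_i\big)^+ ,
\]
so that $w=\frac1m\sum_iy_i$. On $\Omega=\{x:\bar r(x)<0\}$, define
\begin{equation}\label{F}
F(x)=\tfrac1m A^Ty(r(x))=\E\big[W_1(r(x))\,a_{i_0}\big].
\end{equation}
A \textit{queue equilibrium} is a point $x^Q\in\Omega$ with $F(x^Q)=0$. Two conditions govern its existence:
\[
\textbf{C1:}\quad\Omega\neq\emptyset,
\qquad\qquad
\textbf{C2:}\quad Ad\le0\ \Longrightarrow\ d=0 .
\]

\begin{remark}
Condition C1 holds whenever $\sum_ia_i\ne0$. Condition C2 says that every polyhedron with constraint matrix $A$ is bounded.
\end{remark}

\section{Convergence Theory}

Throughout this section, \eqref{lf} is infeasible. By Farkas' lemma, $\varepsilon_0=\inf_x\max_ir_i(x)$ is then positive. We show that $x^Q$ exists, that RAK converges to it, and that C1 and C2 are both needed. We then describe $x^Q$. In one-step calculations we drop the index $k$, mark the next value with a prime, and put $a=a_{i_k}$. The symbol $\E_i$ denotes expectation over $i=i_k$ given all earlier indices.

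\begin{lemma}[classical; see \cite{Kingman,Asmussen}]\label{lem:queue}
If $\theta>0$ and $\frac1m\sum_ie^{\theta r_i}\le1$, then $\PP(W_0(r)>t)\le e^{-\theta t}$ for all $t\ge0$. If $\bar r\ge0$ and $r\ne0$, then $W_0(r)=\infty$ almost surely.
\end{lemma}

When $\bar r<0$, every small $\theta>0$ qualifies, so $W_0$ has all moments. The functions $w$ and $y_i$ are convex, and hence continuous on $\{\bar r<0\}$. By Fatou's lemma, $w$ is lower semicontinuous on $\R^m$. If some $r_j>0$, then $W_0$ has unbounded support, because row $j$ can be drawn repeatedly.

\begin{lemma}\label{lem:scalar}
Let $v\ge0$ and $v'=(v+t)^+$. Then
\begin{equation}\label{s1}
2v't=v'^2-v^2+(v'-v)^2,\qquad (v'-v)t\ge(v'-v)^2,\qquad t^+\le|v'-v|.
\end{equation}
Let also $\hat v'=(\hat v+t+s)^+$, $\delta=\hat v-v$ and $\delta'=\hat v'-v'$. Then
\begin{equation}\label{s2}
2\delta's\ge\delta'^2-\delta^2+(\delta'-\delta)^2,
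\qquad\text{and}\qquad s\le\delta'-\delta\ \text{ if }\ v+t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The relations \eqref{s1} follow from $v'(v'-v-t)=0$ and $v'-v=\max(t,-v)$. The positive part is nondecreasing and $1$-Lipschitz, so $\delta'^2\le\delta'(\delta+s)$. This is the first claim in \eqref{s2}. The second follows from $\hat v'\ge\hat v+t+s$ and $v'=v+t$.
\end{proof}

Apply the lemma to the stationary queues of two vectors $r,\hat r$ with negative means. The differences of squares have expectation zero, which leaves
\begin{align}
y(r)^Tr&=\tfrac m2\,\E\big(W_1(r)-W_0(r)\big)^2, \label{energy}\\
\big(y(\hat r)-y(r)\big)^T(\hat r-r)&\ge\tfrac12\sum_i\PP\big(W_0(r)+r_i\ge0\big)\,\big((\hat r_i-r_i)^+\big)^2. \label{mono}
\end{align}
In particular, $y$ and $F$ are monotone operators.

\begin{theorem}\label{th:exist}
A queue equilibrium exists if and only if C1 and C2 hold. It is then unique.
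\end{theorem}

\begin{proof}
Suppose $x^Q$ exists. Then C1 holds. Some entry of $r(x^Q)$ is positive, so all entries of $y=y(r(x^Q))$ are positive. Since $A^Ty=0$, the inequality $Ad\le0$ forces $Ad=0$, and C2 follows. If $\hat x$ is another equilibrium, apply \eqref{mono} to $r(x^Q)$ and $r(\hat x)$. The left side vanishes and all the probabilities are positive. Hence $A(\hat x-x^Q)\le0$, and $\hat x=x^Q$.

Now assume C1 and C2, and fix $p\in\Omega$. For $x\in\Omega$, let $\Delta=W_1(r(x))-W_0(r(x))$. By \eqref{energy} and the independence of $W_0$ and $i_0$,
\begin{align}
F(x)^T(x-p)&=\tfrac12\E\Delta^2-w(r(x))\,\bar r(p)-\E[\Delta\, r_{i_0}(p)]\nonumber\\
&\ge w(r(x))\,|\bar r(p)|-\tfrac1{2m}\|r(p)\|^2. \label{coer}
\end{align}
Choose $T$ larger than both $w(r(p))$ and $\|r(p)\|^2/(2m|\bar r(p)|)$. The set $\mathcal K=\{x:w(r(x))\le T\}$ is closed and convex and contains $p$. It lies in $\Omega$ by Lemma~\ref{lem:queue}. It is bounded by C2, because $w(r)\ge\frac1m\sum_ir_i^+$.

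Let $\mathcal P$ be the projection onto $\mathcal K$. By Brouwer's theorem, $x\mapsto\mathcal P(x-F(x))$ has a fixed point $x\in\mathcal K$. There $F(x)^T(x-p)\le0$, so \eqref{coer} gives $w(r(x))<T$. Thus $x$ is interior to $\mathcal K$, and $F(x)=0$.
\end{proof}

Assume C1 and C2, and write $r^Q=r(x^Q)$. Fix any $R\ge0$ for which
\[
\kappa=\min_{\|e\|=1}\ \frac1m\sum_{i:\ r^Q_i\ge-R}\big((a_i^Te)^+\big)^2
\]
is positive. By C2, the choice $R=\|r^Q\|_\infty$ always works. Let $\tau$ be the mean time that the queue with increments $r^Q_{i_k}$ takes to reach $[R,\infty)$ from $0$. It is finite because some $r^Q_j>0$. If the rows violated at $x^Q$ positively span $\R^n$, we may take $R=\tau=0$. We measure the error by the Lyapunov function of \cite{M1}, centred at $x^Q$:
\[
\cV_k=\|x_k-x^Q\|^2+z_k^2/\rho_k .
\]

\begin{theorem}\label{th:main}
Assume C1 and C2. For every starting point, RAK has the following properties.
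\begin{enumerate}
\item[(a)] There is $C=C(A,b,R)$ such that, for every fixed $0<\rho\le1/(1+3\tau)$,
\[
\E\cV_k\le5\Big(1-\frac{\kappa\rho}{20(1+\tau)}\Big)^k\cV_0+C\rho .
\]
\item[(b)] If $\rho_k\downarrow0$ and $1/\rho_{k+1}-1/\rho_k\to0$, then $\E\cV_k=O(\rho_k)$. If also $\sum_k\rho_k^2<\infty$, then $x_k\to x^Q$ almost surely.
\end{enumerate}
\end{theorem}

For example, $\rho_k=(k+1)^{-\alpha}$ with $1/2<\alpha<1$ meets all conditions in (b).

\begin{proof}
We compare $z_k/\rho_k$ with the stationary queue $V_k=W_k(r^Q)$, which is driven by the same rows.

\emph{Step 1: a corrector.}
The map $g(v)=\frac1m\sum_i(v+r_i^Q)^+a_i$ is $1$-Lipschitz, and $\E g(V_j)=F(x^Q)=0$. Let $V_j^v$ be the queue started from $v\ge0$ at time $0$, and let $S_j=\sum_{l=0}^{j-1}r^Q_{i_l}$. Then $V_j^v=\max(V_j^0,v+S_j)$, so
\[
\|\E g(V_j^v)\|\le\E|V_j^v-V_j|\le\E(v+S_j)^++\E(V_0+S_j)^+ .
\]
Pick $\theta>0$ with $q=\frac1m\sum_ie^{\theta r^Q_i}<1$. The quantity $\E(v+S_j)^+$ is at most $v+w(r^Q)$, and also at most $\theta^{-1}e^{\theta v}q^j$. Use the first bound for $j\le\theta v/\log(1/q)$ and the second for larger $j$. This gives $\sum_j\E(v+S_j)^+=O(1+v^2)$. Since $V_0$ is independent of $S_j$ and $\E V_0^2<\infty$, the series
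\[
\chi(v)=\sum_{j\ge0}\E g(V_j^v)
\]
converges, with $\|\chi(v)\|=O(1+v^2)$. By the Markov property, $\chi(V)=g(V)+\E_i\chi(V')$. Therefore
\[
M=V'a+\chi(V')-\chi(V)\qquad\text{satisfies}\qquad\E_iM=0 .
\]
Because $V'\le V+\|r^Q\|_\infty$, there is $C_0=C_0(A,b)$ such that $G=C_0(1+V^2)$ bounds each of $V$, $V'$, $\|\chi(V)\|$, $\|\chi(V')\|$ and $\|M\|$. The number $\E G^2$ is finite and does not depend on $k$ or $\rho$.

\emph{Step 2: one iteration.}
Let $\rho\le1/(1+3\tau)$ be the current penalty, and define
\[
e=x-x^Q-\rho\chi(V),\qquad\delta=z/\rho-V,\qquad\cU=\|e\|^2+\rho\delta^2 .
\]
Primed quantities use the same $\rho$. We have
\begin{equation}\label{equiv}
\cV\le2\,\cU+4\rho G^2,\qquad\cU\le2\,\cV+4\rho G^2 .
\end{equation}
The update of $x$ reads $e-\rho M=e'+\rho\delta'a$, so
\[
\|e-\rho M\|^2=\|e'\|^2+2\rho\delta'a^Te'+\rho^2\delta'^2 .
\]
By \eqref{implicit}, the relations \eqref{s2} hold with $t=r_i^Q$ and $s=a^T(x'-x^Q)=a^Te'+\rho a^T\chi(V')$. Insert the first of them, and use $2|\delta'|G\le\frac12\delta'^2+2G^2$. The result is
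\begin{equation}\label{path}
\cU'\le\cU-2\rho e^TM-\rho D+3\rho^2G^2,\qquad D=(\delta'-\delta)^2+\tfrac12\rho\delta'^2 .
\end{equation}
In particular, whichever row is drawn,
\begin{equation}\label{crude}
\cU'\le(1+\rho)\,\cU+4\rho G^2 .
\end{equation}

Next we bound $D$ from below. We always have $\rho\delta^2\le4D$. If $V\ge R$ and $r_i^Q\ge-R$, the second relation in \eqref{s2} gives
\[
a^Te=s+\rho\delta'+\rho a^T\big(M-\chi(V')\big)\le|\delta'-\delta|+\rho|\delta'|+2\rho G ,
\]
and hence $((a^Te)^+)^2\le6D+12\rho^2G^2$. Average over $i$ and use $\kappa\le1$. On $\{V\ge R\}$ this yields $\kappa\,\cU\le10\,\E_iD+12\rho^2G^2$. Thus \eqref{path} implies
\begin{equation}\label{drift}
\E_i\,\cU'\le\Big(1-\frac{\kappa\rho}{10}\mathbf 1_{\{V\ge R\}}\Big)\cU+5\rho^2G^2 .
\end{equation}

\emph{Step 3: contraction at every step.}
Let $\phi(v)$ be the mean hitting time of $[R,\infty)$ from $v$. The queue is monotone in its starting value, so $0\le\phi\le\tau$. Conditioning on the first step gives
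\[
\E_i\phi(V')\le\phi(V)-1+(1+\tau)\mathbf 1_{\{V\ge R\}} .
\]
Put $\gamma=\kappa/(10(1+\tau))$ and $\cH=(1+\gamma\rho\phi(V))\,\cU$, so that $\cU\le\cH\le1.1\,\cU$. By \eqref{crude},
\[
\E_i\cH'\le\E_i\,\cU'+\gamma\rho\,\cU\,\E_i\phi(V')+\gamma\tau\rho^2(\cU+4G^2).
\]
When \eqref{drift} is inserted, the two indicator terms cancel. Since $\tau\rho\le1/3$, we obtain
\begin{equation}\label{contract}
\E_i\cH'\le\cH-\gamma\rho(1-\tau\rho)\,\cU+6\rho^2G^2\le\Big(1-\frac{\gamma\rho}2\Big)\cH+6\rho^2G^2 .
\end{equation}
For fixed $\rho$, it follows that $\E\cH_k\le(1-\gamma\rho/2)^k\,\E\cH_0+12\rho\,\E G^2/\gamma$. Together with \eqref{equiv}, this proves (a).

\emph{Step 4: decreasing penalties.}
Let $\cH_k$ be formed with $\rho_k$, and put $\eta_k=\rho_k/\rho_{k+1}-1$. By assumption $\eta_k=o(\rho_k)$. Replacing $\rho_k$ by $\rho_{k+1}$ changes each of $e'$ and $z'-\rho V'$ by at most $\eta_k\rho_kG_k$. It multiplies $1/\rho$ by $1+\eta_k$, and it does not increase the weight $1+\gamma\rho\phi$. Young's inequality then gives
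\[
\cH_{k+1}\le(1+\eta_k)^2\big(\cH_k'+3\eta_k\rho_kG_k^2\big).
\]
Combined with \eqref{contract}, this shows that for all large $k$,
\begin{equation}\label{rs}
\E_i\cH_{k+1}\le(1-\gamma\rho_k/3)\,\cH_k+7\rho_k^2G_k^2 .
\end{equation}
So the numbers $\beta_k=\E\cH_k/\rho_k$ eventually satisfy $\beta_{k+1}\le(1-\gamma\rho_k/4)\beta_k+8\rho_k\E G^2$. They are therefore bounded, and \eqref{equiv} gives $\E\cV_k=O(\rho_k)$.

If $\sum_k\rho_k^2<\infty$, then $\sum_k\rho_k^2G_k^2<\infty$ almost surely. By \eqref{rs} and the Robbins--Siegmund theorem \cite{RS}, $\cH_k$ converges almost surely. Its limit is $0$ by Fatou's lemma. Finally, $\|x_k-x^Q\|\le\cH_k^{1/2}+\rho_kG_k\to0$.
\end{proof}

For fixed $\rho$ and $p\in\R^n$, define the horizon $h(\rho,p)=\limsup_k\E\|x_k-p\|^2$. Theorem~\ref{th:main} gives $h(\rho,x^Q)=O(\rho)$. Without C1 or C2, the horizon does not vanish at any point.

\begin{theorem}\label{th:nec}
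Let $p\in\R^n$.
\begin{enumerate}
\item[(a)] If C1 fails, then $h(\rho,p)\ge\frac1{48m}\min_x\|(Ax-b)^+\|^2>0$ for all $0<\rho\le1$.
\item[(b)] If C2 fails, then $h(\rho,p)\to\infty$ as $\rho\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\sum_ia_i=0$, and $\bar r(x)$ is a nonnegative constant. We may assume $h=h(\rho,p)<\infty$. Then $x_k$ and $z_{k+1}=\|x_{k+1}-x_k\|$ are bounded in mean square. Let $\langle X\rangle$ denote a fixed Banach limit of the sequence $\E X_k$. It is linear, positive, shift invariant, and at most the upper limit. Put $Z=\langle z^2\rangle$ and $N=\langle(z'-z)^2\rangle/\rho^2$.

We have $\|x'-p\|^2=\|x-p\|^2-2z'a^T(x-p)+z'^2$ and $\E_ia=0$. Hence
\[
Z=2\big\langle(z'-z)\,a^T(x-p)\big\rangle\le2\rho\sqrt{Nh}.
\]
Let $t=r_i(x')=r_i(x)-z'$. By \eqref{implicit} and \eqref{s1}, $\langle z't\rangle=\rho N/2$ and $\langle(z'-z)t\rangle\ge\rho N$. Therefore
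\[
-\rho N/2\ \ge\ \langle zt\rangle=\langle z\,\bar r(x)\rangle-\langle zz'\rangle\ \ge\ -Z .
\]
The two displays give $N\le16h$ and $Z\le8\rho h$. By \eqref{s1} again,
\begin{equation}\label{viol}
r_i(x)^+\le|z'-z|/\rho+z' .
\end{equation}
Thus $\frac1m\min_x\|(Ax-b)^+\|^2\le2N+2Z\le48h$.

(b) Choose $d$ and $j$ with $Ad\le0$ and $a_j^Td<0$. Then $d^Tx_k$ never decreases. Suppose that $h(\rho,p)<H$ for arbitrarily small $\rho$. Let $B-1$ be the maximum of $\|r(x)\|_\infty$ on the ball $\|x-p\|\le\sqrt{2H}+1$, and let $\ell=\lceil4B/\varepsilon_0\rceil$. Fix such a $\rho\le1$ with $\rho B\le\varepsilon_0/2$ and $2\rho B\ell\le1$.

For large $k$, we have $\|x_k-p\|^2\le2H$ with probability at least $1/2$. From such a state, consider drawing a most violated row as long as $z<\rho B$, and then drawing row $j$. Each draw of the first kind raises $z$ by at least $\rho(\varepsilon_0-z)/(1+\rho)\ge\rho\varepsilon_0/4$ and moves $x$ by at most $2\rho B$. So there are at most $\ell$ of them, and $x$ stays in the ball. The step on row $j$ then has length at least $\rho/2$.

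This sequence of draws has probability at least $m^{-\ell-1}$. Hence $\E\,d^Tx_k$ eventually gains a fixed positive amount every $\ell+1$ steps. This contradicts $h(\rho,p)<\infty$.
\end{proof}

We now ask how good $x^Q$ is as an answer to \eqref{lf}. Call $u\in\R^m$ a \textit{zero-sum repair} if $\sum_iu_i=0$ and $Ap\le b+u$ for some $p$. Such a repair moves slack between the constraints without adding any. At the queue equilibrium, put
\[
u_i^Q=y_i(r^Q)-w(r^Q)=\E\max(r_i^Q,-V_0).
\]

\begin{theorem}\label{th:repair}
Assume C1 and C2. Then $Ax^Q\le b+u^Q$ and $\sum_iu_i^Q=0$. For every zero-sum repair $u$,
\begin{equation}\label{two}
\|(Ax^Q-b)^+\|\le\|u^Q\|\le2\|u\| .
\end{equation}
The constant $2$ in the last inequality is best possible. Moreover, if $Ap\le b+u$ and $z_0=0$, then for every fixed $\rho>0$ and every $K\ge1$,
\begin{equation}\label{finite}
\Big(\frac1K\sum_{k<K}\E\|(Ax_k-b)^+\|^2\Big)^{1/2}
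\le\sqrt{1+\rho}\,\Big(2\|u\|+\sqrt{\frac m{\rho K}}\,\|x_0-p\|\Big).
\end{equation}
\end{theorem}

\begin{proof}
The two formulas for $u^Q$ show that it sums to zero and dominates $r^Q$. Let $y=y(r^Q)$, so that $y\ge0$ and $A^Ty=0$. Since $u^Q_i=\E[V_1-V_0\mid i_0=i]$, Jensen's inequality and \eqref{energy} give
\[
\tfrac12\|u^Q\|^2\le y^Tr^Q=y^Tr(p)\le y^Tu=(u^Q)^Tu .
\]
This proves \eqref{two}.

For \eqref{finite}, put $J=z'^2+(z'-z)^2/\rho$. Expand $\|x-p\|^2=\|x'-p+z'a\|^2$, and use \eqref{s1} and $r_i(p)\le u_i$. This gives
\[
\|x'-p\|^2+z'^2/\rho\le\|x-p\|^2+z^2/\rho-J+2z'u_i .
\]
As $u$ sums to zero, $\E_i[z'u_i]=\E_i[(z'-z)u_i]$. Let $\nu^2=\frac1{\rho K}\sum_{k<K}\E J_k$. Summation and the Cauchy--Schwarz inequality yield
\[
\nu^2\le\frac{\|x_0-p\|^2}{\rho K}+\frac{2\nu\|u\|}{\sqrt m},
\qquad\text{so}\qquad
\nu\le\frac{2\|u\|}{\sqrt m}+\frac{\|x_0-p\|}{\sqrt{\rho K}} .
\]
Inequality \eqref{viol} holds for every system, and it implies $(r_i(x)^+)^2\le(1+\rho)J/\rho$. Hence \eqref{finite} follows.

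For sharpness, let $n=1$ and let $m\ge3$ be odd. Take $(m+1)/2$ copies of $x\le-1$ and $(m-1)/2$ copies of $-x\le-1$. Then $\bar r(x)=1+x/m$, so $x^Q=-t$ with $t>m$. The two residuals are $1-t$ and $1+t$. The equation $F(x^Q)=0$ says that the two groups contribute equally to $w=\frac1m\sum_iy_i$. Thus $w=(1-\frac1m)(w+1+t)$, that is, $w=(m-1)(1+t)$.

Let $I=(-V_0-r^Q_{i_0})^+$, so that $V_0+r^Q_{i_0}=V_1-I$, $V_1I=0$ and $I\le t$. Taking first moments gives $\E I=t/m-1$. Taking second moments gives
\[
(t-1)^2\le\E(r^Q_{i_0})^2=2w\,\E I+\E I^2\le(2w+t)\,\E I\le2(1+t)(t-m).
\]
Since $(t-1)^2\ge(t+1)(t-3)$, we get $t\ge2m-3$. The vector $u=r(-m)$ is a zero-sum repair. Both $u$ and $u^Q$ are constant on each group and sum to zero, so $u^Q=\frac{1+t}{1+m}\,u$. This factor is at least $(2m-2)/(m+1)$, which tends to $2$.
\end{proof}

\begin{remark}
In this example, \eqref{two} also gives $t\le2m+1$. So RAK settles in $[-2m-1,\,-2m+3]$, whereas the solution of \eqref{lsq} is $-1/m$. The two points can be arbitrarily far apart.
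\end{remark}

One might expect $x^Q$ to minimize some other measure of violation in place of \eqref{lsq}. The last theorem excludes every such measure, with no assumption of convexity, symmetry or continuity.

\begin{theorem}\label{th:novar}
Let $n=2$ and let $m$ be sufficiently large. There is no function $\Phi:\R^m\to\R$ such that $x^Q$ is the unique minimizer of $\Phi(Ax-b)$ for every infeasible system with unit rows that satisfies C1 and C2.
\end{theorem}

\begin{proof}
We use three distinct constraints, with multiplicities $1$, $2$ and $m-3$. A residual is then described by $r\in\R^3$. Put $Y_m(r)=(y_1,\,2y_2,\,(m-3)y_3)$. This map is continuous and positively homogeneous, and it is monotone by \eqref{mono}. Let $\mathcal B$ be the closed ball of radius $1/10$ about $(3,\frac32,-2)$.

\emph{Step 1: the limit $m\to\infty$.}
Let $\psi(t)=\E(W_0(r)+t)^+$, so that $y_l=\psi(r_l)$. Fix $\theta\ge1$. For large $m$, Lemma~\ref{lem:queue} applies with this $\theta$ on all of $\mathcal B$, and gives $0\le\psi(t)-t^+\le\theta^{-1}e^{\theta\min(t,0)}$. For $t\le0$, stationarity gives
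\[
m\psi(t)=\psi(t+r_1)+2\psi(t+r_2)+(m-3)\psi(t+r_3).
\]
Iterating from $t=r_3$, we obtain
\[
m\psi(r_3)=\sum_{j\ge1}\big(1-\tfrac3m\big)^{j-1}\big[\psi(r_1+jr_3)+2\psi(r_2+jr_3)\big].
\]
The only positive argument in this sum is $r_1+r_3$, so the sum equals $r_1+r_3+O(1/\theta)$. As $\theta$ was arbitrary,
\[
Y_m(r)\to Y_\infty(r)=(r_1,\ 2r_2,\ r_1+r_3)\qquad\text{uniformly on }\mathcal B .
\]
For large $m$ and all $r,\hat r\in\mathcal B$, it follows that $Y_m(r)^T\hat r>0$, and that the entries of $Y_m(r)$ are the side lengths of a nondegenerate triangle.

\emph{Step 2: realizing a residual.}
Let $r$ be a positive multiple of a point of $\mathcal B$. The triangle provides unit vectors $a_1,a_2,a_3$ that span $\R^2$ and satisfy $\sum_lY_m(r)_l\,a_l=0$. Take $b=-r$. The residuals attainable in this system form the plane
\[
\{\hat r:\ Y_m(r)^T(\hat r-r)=0\}.
\]
The system is infeasible because $Y_m(r)^Tr>0$. The point $x=0$, whose residual is $r$, is a queue equilibrium, so C1 and C2 hold. If $\Phi$ existed, we would therefore have
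\begin{equation}\label{pref}
\Phi(r)<\Phi(\hat r)\qquad\text{whenever }\hat r\ne r\text{ and }Y_m(r)^T(\hat r-r)=0 .
\end{equation}

\emph{Step 3: a cycle.}
For points $r^1,\dots,r^L$ of $\mathcal B$, with $r^{L+1}=r^1$, define
\[
\Pi_m=\prod_{j=1}^L\frac{Y_m(r^j)^Tr^{j+1}}{Y_m(r^j)^Tr^j}.
\]
This product is unchanged when any of the points is multiplied by a positive number. Take a circle in $\mathcal B\cap\{r_2=\frac32\}$, oriented counterclockwise in $(r_1,r_3)$. Let the $r^j$ be equally spaced on it. As $L\to\infty$,
\[
\log\Pi_\infty\to\oint\frac{r_1\,dr_1+(r_1+r_3)\,dr_3}{r_1^2+r_1r_3+r_3^2+9/2}
=\iint\frac{(9/2)\,dr_1\,dr_3}{(r_1^2+r_1r_3+r_3^2+9/2)^2}>0 ,
\]
by Green's theorem. Fix $L$ with $\Pi_\infty>1$. Then $\Pi_m>1$ for all large $m$.

Now move $r^3,\dots,r^L$ along segments to $r^2$, keeping $r^1$ and $r^2$ fixed. At the end only the factors $j=1$ and $j=L$ remain, and their product is at most $1$. To see this, rescale $r^2$ so that $Y_m(r^1)^T(r^2-r^1)=0$. The first factor is then $1$. Monotonicity gives $Y_m(r^2)^T(r^2-r^1)\ge0$, so the other factor is at most $1$.

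By continuity, $\Pi_m=1$ at some stage of the motion. At that stage, rescale $r^2,\dots,r^L$ in turn so that the first $L-1$ factors equal $1$. The last factor then equals $1$ as well. By \eqref{pref},
\[
\Phi(r^1)<\Phi(r^2)\le\dots\le\Phi(r^L)\le\Phi(r^1).
\]
The first inequality is strict because $r^1$ and $r^2$ are not proportional. This is a contradiction.
\end{proof}

\section{Conclusion}

On feasible systems, RPK and RAK have similar guarantees \cite{M1}. On infeasible ones, the shared multiplier changes the problem being solved. As the penalty vanishes, RAK concentrates at a point exactly when C1 and C2 hold, and that point is the queue equilibrium. It satisfies the mean constraint strictly and gives a zero-sum repair within a factor $2$ of the best, yet no function of the residual characterizes it. Our proofs use independent sampling. Since a waiting time depends on the order of the arrivals, cyclic and reshuffled orders may select other points. We leave this question open.

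\end{document}
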